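\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[shortlabels]{enumitem}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Sidak}{\v{S}id\'ak}

\title{Adaptive Filtering by Resampling:\\ Replicability Testing with FWER
Control under Within-Study Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial conjunction (PC) testing asks which of $m$ features carry a signal in at
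least $u$ of $n$ studies. The AdaFilter procedures of Wang et al.\ (2022) and
Tran (2026) control the family-wise error rate (FWER) in this problem, but their
guarantees require independent features and a Bonferroni or \Sidak\ PC
$p$-value. We remove both restrictions by reading the \Sidak\ corrections as a
resampling probability. For independent studies with exchangeable null
resamples, we obtain finite-sample FWER control for any combining function and
any dependence within studies. The level is divided by $\binom{n}{u-1}$, and for
Fisher's combination no smaller constant is valid.

Our main result concerns two-sided $z$-tests with unknown correlation matrices
and at least one noise replicate per study. A single procedure controls the FWER
and, with high probability, rejects every replicated feature that no
non-replicated feature comes close to matching in all studies, provided it also
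clears a Bonferroni-type bound that counts only the replicated features. The
required margin grows as the square root of the logarithm of the signal size,
and depends neither on $m$ nor on the correlations. Conversely, a valid
procedure that ranks features by any monotone statistic rejects a matched
feature with probability at most the nominal level. The constant in the
Bonferroni-type bound is sharp, and so is the order of the margin when $u\geq3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A finding is more credible when independent studies reach it separately. In
genomics and neuroimaging each study examines thousands of correlated features,
so a claim of replication must account for multiplicity and for dependence.

Consider $n\geq2$ independent studies of the same $m$ features, and write
$[m]:=\{1,\dots,m\}$. Let $H_{ij}$ be the \emph{base} null hypothesis for
feature $i$ in study $j$, let $P_{ij}$ be its $p$-value, and put
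$P_i:=(P_{i1},\dots,P_{in})$. For a fixed $u\in\{2,\dots,n\}$, the partial
conjunction (PC) null hypothesis of \citet{BH08} is
\[
  H_i^{u/n}:\ \text{fewer than $u$ of $H_{i1},\dots,H_{in}$ are false}.
\]
Feature $i$ is \emph{replicated} if $H_i^{u/n}$ is false. With $\cH_0$ denoting
the set of true PC nulls, a rejection set $\cR$ controls the family-wise error
rate (FWER) at level $\alpha\in(0,1)$ if
$\Pr(\cR\cap\cH_0\neq\varnothing)\leq\alpha$.

Standard corrections are very conservative here, because most true PC nulls are
far from the least favourable configuration. AdaFilter \citep{Wang22} gains
power by counting only the features that already look significant in $u-1$
studies. \citet{Tran26} sharpened it by using the \Sidak\ correction twice, in
the PC $p$-value and in the multiplicity adjustment. Two limitations remain.
First, the filter is tied to a statistic based on a single order statistic of
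$P_i$, which cannot pool evidence across studies. Second, the FWER guarantee
assumes independent features, an assumption that \citet{Tran26} notes may fail
for gene expression data. The count also treats many nearly identical features
as separate tests.

Several methods address parts of this problem. \citet{Dickhaus26} filter Fisher
PC $p$-values using their own size, and \citet{Liang25} calibrate a single PC
test conditionally on its most significant base statistics. For $n=u=2$,
\citet{BH18} select features in one study and test them in the other, which
tolerates dependence within studies. \citet{TL25} extend this cross-screening to
false discovery rate control for general $u$ and $n$, and \citet{LL26} study
near-minimax testing of many composite nulls. In neuroimaging, the competing
practices have been to calibrate against the global null, which does not certify
replication, or against the least favourable PC null
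\citep{Friston05,Nichols05}. For a single study, the counterpart of the \Sidak\
correction under dependence is the resampling method of \citet{WY93}, which is
asymptotically as good as an oracle threshold under sparsity and block
dependence \citep{MMB11}. We know of no earlier procedure for general $u$ and
$n$ that combines finite-sample FWER control with a power guarantee adapting to
the dependence, the null configuration and the choice of statistic.

Our starting point is that the two \Sidak\ corrections of \citet{Tran26} merge
into one probability: the chance of a rejection when $u-1$ of the $p$-values of
each filtered feature are kept and the rest are redrawn. This probability makes
sense for any statistic, and it respects the dependence if whole studies are
redrawn. The contributions are as follows.
\begin{itemize}
\item Given exchangeable null resamples in each study, AdaFilter-WY controls the
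FWER for any combining function and any within-study dependence. Under a further
condition, satisfied by two-sided Gaussian tests, it obeys an oracle inequality
whose constant is free of $m$. It divides $\alpha$ by $\binom{n}{u-1}$, and we
show that this is unavoidable for Fisher's combination (Section~\ref{sec:wy}).
\item For two-sided Gaussian tests with unit variances, unknown correlations and
at least one noise replicate, AdaFilter-Pareto competes with all monotone
statistics and all thresholds at once. It loses only an explicit margin, free of
$m$ and of the correlations, and a correction for the number of replicated
features. This is our main result, Theorem~\ref{thm:main}. We also show that
neither loss can be removed, the former for $u\geq3$
(Section~\ref{sec:pareto}).
\end{itemize}

Section~\ref{sec:framework} reviews AdaFilter and states our assumptions.
Sections~\ref{sec:wy} and~\ref{sec:pareto} develop the two procedures, and
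Section~\ref{sec:compare} gives two settings in which the gain over existing
procedures is unbounded. Section~\ref{sec:discussion} discusses limitations. The
proofs are in the appendices.

\section{The AdaFilter Framework and Its Resampling Form}\label{sec:framework}

Throughout, let
\[
  k:=n-u+1,\qquad \cJ:=\{J\subseteq[n]:|J|=k\},\qquad
  L:=|\cJ|=\binom{n}{u-1}.
\]
Inequalities between vectors are coordinatewise, and all functions are Borel. A
\emph{PC combining function} is a nondecreasing $f:[0,1]^n\to[0,1]$ such that
$\Pr(f(P)\leq t)\leq t$ for all $t\in[0,1]$ whenever the coordinates of $P$ are
independent and at least $k$ of them are superuniform. The Bonferroni, \Sidak,
Simes, Fisher and Stouffer combinations of the $k$ largest coordinates are
examples \citep{BH08,WO19}. We write $S_i:=f(P_i)$.

Every procedure below is sequential in the sense of \citet{GS10}. It starts from
$\cR=\varnothing$, adds the features that pass a rule depending on the current
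$\cR$, and repeats until no feature is added or none remains.

Let $P_{i(1)}\leq\dots\leq P_{i(n)}$ be the ordered coordinates of $P_i$.
AdaFilter-SeqSid \citep{Tran26} uses
\[
  \tilde S_i:=1-(1-P_{i(u)})^k,\quad \tilde F_i:=1-(1-P_{i(u-1)})^k,\quad
  \tilde N_\cR(t):=\#\{i\notin\cR:\tilde F_i<t\}.
\]
It rejects when $\tilde S_i$ is below the largest $t\in[0,\alpha]$ such that
\begin{equation}\label{eq:sidak}
  1-(1-t)^{\tilde N_\cR(t)}\leq\alpha.
\end{equation}
Take a feature with $\tilde F_i<t$, keep its $u-1$ smallest $p$-values and
replace the others by independent uniforms. Its new \Sidak\ PC $p$-value is
below $t$ with probability exactly $t$. The left-hand side of \eqref{eq:sidak}
is therefore the probability that this happens for some filtered, unrejected
feature.

Under independence, this reading already gives a filter for every PC $p$-value.
Let $U_1,\dots,U_n$ be independent uniforms, independent of the data, and define
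\[
  \pi_{iJ}(t):=\Pr\bigl(f\bigl((U_j)_{j\in J},(P_{ij})_{j\notin J}\bigr)<t
  \mid P_i\bigr),\qquad \pi_i(t):=\max_{J\in\cJ}\pi_{iJ}(t)\leq t.
\]

\begin{theorem}[Filtering any PC $p$-value under independence]\label{thm:indep}
Suppose that all base $p$-values are valid and mutually independent, and let $f$
be a PC combining function. The sequential procedure that rejects when
\[
  S_i<\sup\Bigl\{t\in[0,1]:\prod_{i'\notin\cR}(1-\pi_{i'}(t))\geq1-\alpha\Bigr\}
\]
controls the FWER at level $\alpha$.
\end{theorem}

To allow dependent features, suppose that study $j$ also supplies $B\geq1$
resampled vectors $(P^{(b)}_{ij})_{i\in[m]}$, $b\in[B]$. Put
$P^{(0)}_{ij}:=P_{ij}$.

\begin{assumption}\label{as:exch}
The studies, each taken together with its resamples, are independent. For each
$j$, the $B+1$ vectors $(P^{(b)}_{ij}:H_{ij}\text{ is true})$, $b=0,\dots,B$,
are exchangeable.
\end{assumption}

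This is the usual requirement for Westfall--Young methods. It holds for
independent uniformly random permutations or sign flips when each $p$-value uses
only its own feature's data and the data of the null features are jointly
invariant \citep{RW05,HG18}. The non-null $p$-values are unrestricted, and may
depend on the null $p$-values of their study.

Our power results use a second condition, which says that the resamples are no
more significant than the data.

\begin{assumption}\label{as:order}
For $b\geq1$, each $P^{(b)}_{ij}$ is superuniform. Moreover, for each $j$ and
all intervals $I_1,\dots,I_m$ of the form $[0,c)$ or $[0,c]$,
\[
  \Pr(P^{(b)}_{ij}\in I_i\text{ for some }i)\leq
  \Pr(P_{ij}\in I_i\text{ for some }i).
\]
\end{assumption}

In the \emph{Gaussian model} we observe independent vectors
\begin{equation}\label{eq:gauss}
  Z^{(0)}_j\sim\mathrm N_m(\theta_j,\Sigma_j),\qquad
  Z^{(b)}_j\sim\mathrm N_m(0,\Sigma_j),\qquad j\in[n],\ b\in[B].
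\end{equation}
The means are arbitrary, and the $\Sigma_j$ are unknown, possibly singular,
correlation matrices. The base nulls are $H_{ij}:\theta_{ij}=0$, and
$P^{(b)}_{ij}=2\Phi(-|Z^{(b)}_{ij}|)$. Both assumptions hold in this model
(Lemma~\ref{lem:gauss}). The noise replicates need no extra data. If a study has
$B+1$ independent subjects with a common Gaussian distribution and known
variances, then $B$ orthonormal contrasts between subjects provide them.

\section{A Westfall--Young Correction for Arbitrary PC $p$-Values}\label{sec:wy}

For $J\subseteq[n]$, let $P_i^{J,b}$ be the vector whose $j$th coordinate is
$P^{(b)}_{ij}$ if $j\in J$ and $P_{ij}$ otherwise. For $b\geq1$ we call it a
\emph{decoy} of feature $i$. The retained coordinates act as the filter, since a
feature with no evidence outside $J$ rarely produces a significant decoy.

\begin{definition}[AdaFilter-WY]\label{def:wy}
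Suppose that $\ell:=\lfloor\alpha(B+1)/L\rfloor\geq1$. For $J\in\cJ$, let
$\hat t_J(\cR)$ be the $\ell$th smallest of the $B$ numbers
\[
  \min_{i\notin\cR}f(P_i^{J,b}),\qquad b\in[B].
\]
AdaFilter-WY is the sequential procedure that rejects when
$S_i<\hat t(\cR):=\min_{J\in\cJ}\hat t_J(\cR)$.
\end{definition}

The construction joins the step-down resampling of \citet{WY93} to the idea,
used by \citet{BH18} for two studies, of testing some studies conditionally on
the others and splitting the level.

\begin{theorem}[FWER control and oracle inequality]\label{thm:wy}
Suppose that Assumption~\ref{as:exch} holds and $B+1\geq L/\alpha$.
\begin{enumerate}[(i)]
\item For any function $f$, AdaFilter-WY controls the FWER at level $\alpha$.
\item Suppose also that Assumption~\ref{as:order} holds and that $f$ is a PC
combining function. Let $s:=m-|\cH_0|$, and let
$G(t):=\Pr(S_i\leq t\text{ for some }i\in\cH_0)$ be the true FWER of the fixed
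threshold $t\in[0,1]$. Then AdaFilter-WY rejects every feature with $S_i\leq t$
with probability at least
\[
  1-\frac{2L^2}{\alpha}\{G(t)+st\}.
\]
\end{enumerate}
\end{theorem}

An oracle that knew all effects and all dependence would choose $t$ from $G$.
Part (ii) says that, with probability $1-\delta$, AdaFilter-WY does as well as
this oracle run at level $\alpha\delta/(2L^2)$, if the oracle also pays a
Bonferroni charge for the replicated features. The non-replicated features enter
only through $G$, however many there are.

The divisor $L$ is absent from Theorem~\ref{thm:indep}, and one may suspect that
it comes from a careless union bound. In fact dependence forces it. Take $m=L$
features, labelled by the sets $K\in\cJ$, with independent uniform resamples.
For $J\in\cJ$, let $Q_J$ be the law under which $P_{Kj}=0$ for $j\notin J\cup K$
and all other base $p$-values are independent uniforms. Under $Q_J$, feature $J$
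has $u-1$ signals and every other feature has at most $u-2$. An ideal filter
would retain feature $J$ alone.

\begin{theorem}[The price of filtering Fisher's combination]\label{thm:price}
Let $f$ be Fisher's combination of the $k$ largest $p$-values.
\begin{enumerate}[(i)]
\item Every procedure that controls the FWER at level $\alpha$ under
Assumption~\ref{as:exch} satisfies, for $0<t<1/e$,
\[
  \min_{J\in\cJ}Q_J(J\in\cR\mid S_J\leq t)\leq\frac{\alpha}{Lt}+\epsilon(t),
  \qquad \epsilon(t):=\frac{k^2\log\log(1/t)+kL}{\log(1/t)}.
\]
\item If $L$ is replaced in the definition of $\ell$ by a positive constant
$L'<L$, then Theorem~\ref{thm:wy}(i) fails for some $\alpha$ and $B$.
\end{enumerate}
\end{theorem}

Thus, as $\alpha\to0$, no valid procedure can test the one retained feature at a
level appreciably above $\alpha/L$ under every $Q_J$.

\section{A Single Procedure for All Combining Functions}\label{sec:pareto}

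AdaFilter-WY still requires a choice of $f$, and the best choice depends on the
unknown effects. We now remove this choice in the Gaussian model. Write
$Y_i:=(|Z^{(0)}_{i1}|,\dots,|Z^{(0)}_{in}|)$, and let $Y_i^{J,b}$ be the decoy
$P_i^{J,b}$ on the same scale.

Call a procedure \emph{order-respecting} if $i\in\cR$ and $Y_{i'}\geq Y_i$ imply
$i'\in\cR$. This class contains every procedure that compares a common monotone
statistic with a common threshold, even if both are chosen with knowledge of the
data and the parameters. AdaFilter-SeqSid is one example. Such a procedure
cannot reject $i$ without error when some true PC null \emph{matches} $i$, that
is, is at least as significant in every study. The unmatched features are
therefore a benchmark for all combining functions and filters together.

Let $\cX:=\{0,1,2,\dots\}^n\setminus\{0\}$. For $x\in\cX$, define
\[
  T_x(y):=\min_{j:\,x_j>0}(y_j-x_j),\qquad
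  w_x:=\prod_{j=1}^n\frac{1}{(x_j+1)(x_j+2)},\qquad
  \alpha_x:=\frac{\alpha w_x}{L}.
\]
The statistic $T_x(y)$ measures how far $y$ lies inside the orthant with corner
$x$, and $\sum_{x\in\cX}w_x\leq1$.

\begin{definition}[AdaFilter-Pareto]\label{def:pareto}
Put $\ell_x:=\lfloor\alpha_x(B+1)\rfloor$ and
$M^{(b)}_{x,J}(\cR):=\max_{i\notin\cR}T_x(Y_i^{J,b})$. Let
\[
  \tau_{x,J}(\cR):=
  \begin{cases}
    \text{the $\ell_x$th largest of }M^{(1)}_{x,J}(\cR),\dots,M^{(B)}_{x,J}(\cR),
      &\ell_x\geq1,\\[2pt]
    M^{(1)}_{x,J}(\cR)+2\sqrt{\log(1/\alpha_x)},&\ell_x=0,
  \end{cases}
\]
and $\tau_x(\cR):=\max_{J\in\cJ}\tau_{x,J}(\cR)$. AdaFilter-Pareto is the
sequential procedure that rejects $i$ when $T_x(Y_i)>\tau_x(\cR)$ for some
$x\in\cX$ with $x\leq Y_i$.
\end{definition}

Only finitely many $x$ need to be examined. The second case uses Gaussian
concentration when there are too few resamples to estimate a quantile, in the
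spirit of \citet{ABR10}.

For $x\in[0,\infty)^n$ and $\delta\in(0,1)$, let
\[
  \rho(x):=\min_{J\in\cJ}\Bigl(\sum_{j\in J}x_j^2\Bigr)^{1/2},\qquad
  \Delta(x):=6\Bigl\{\log\frac{4L}{\alpha\delta}
  +2n\log(\|x\|_\infty+3)\Bigr\}^{1/2}.
\]
Thus $\rho(x)$ is the Euclidean distance from $x$ to the set of effect vectors
satisfying the PC null.

\begin{theorem}[FWER control and simultaneous oracle property]\label{thm:main}
In the Gaussian model \eqref{eq:gauss}, the following hold for every $m$, every
$B\geq1$, all means and all correlation matrices.
\begin{enumerate}[(i)]
\item AdaFilter-Pareto controls the FWER at level $\alpha$.
\item Fix a nonempty set $\cS\subseteq[m]$ and $\delta\in(0,1)$. With
probability at least $1-\delta$, AdaFilter-Pareto rejects every feature $i$ for
which some $x\in[0,\infty)^n$ satisfies
\begin{enumerate}[(a)]
\item no feature $i'\notin\cS$ has $Y_{i'}\geq x$;
\item $\rho(x)>\sqrt{2\log|\cS|}$;
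\item $Y_{ij}\geq x_j+\Delta(x)$ for every $j$ with $x_j>0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The procedure does not use $\cS$ or $\delta$. To read the theorem, let $\cS$ be
the set of replicated features and take $x_j=\max\{Y_{ij}-\Delta(Y_i),0\}$, so
that (c) holds. Condition (a) says that no true PC null comes within
$\Delta(Y_i)$ of matching $i$. Condition (b) is a Bonferroni-type correction for
the replicated features only. For statistics of the usual size $\sqrt{\log m}$,
the margin is $O(\sqrt{\log\log m})$ and vanishes in relative terms.

The next result shows that each of the three conditions is needed.

\begin{theorem}[Necessity of the conditions]\label{thm:lower}
Fix $n$, $u$, $\alpha$ and $\delta$, and let $\cS$ be the set of replicated
features.
\begin{enumerate}[(i)]
\item An order-respecting procedure with FWER at most $\alpha$ rejects some
feature matched by a true PC null with probability at most $\alpha$.
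\end{enumerate}
Next consider any sequence of procedures, indexed by $m$, that control the FWER
at level $\alpha$ in the Gaussian model with every $\Sigma_j=I$. After either of
the following changes, there are means for which these procedures satisfy the
conclusion of Theorem~\ref{thm:main}(ii) with probability at most $\alpha+o(1)$
as $m\to\infty$:
\begin{enumerate}[(i),start=2]
\item (b) is weakened to $\rho(x)\geq(1-\eta)\sqrt{2\log|\cS|}$, for a fixed
$\eta\in(0,1)$;
\item $u\geq3$, and $\Delta(x)$ is replaced by
$\frac12\sqrt{\log\max\{\|x\|_\infty,1\}}$.
\end{enumerate}
\end{theorem}

\section{Comparison with Existing Procedures}\label{sec:compare}

We compare AdaFilter-Pareto with AdaFilter-SeqSid and with the procedure of
\citet{Holm79} applied to any PC combining function. In the two settings below,
feature~1 is the only replicated feature, and \emph{power} means the probability
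of rejecting it.

\begin{corollary}[Unbounded gains]\label{cor:compare}
In the Gaussian model, fix $n$, $u$ and $\alpha$, and let $m\to\infty$.
\begin{enumerate}[(i)]
\item Let every $\Sigma_j=I$ and $\theta_{1j}=h_j\sqrt{2\log m}$, where
$h_1\geq\dots\geq h_n\geq0$ are fixed and $h_u>0$. Let all other effects be
zero. The power of AdaFilter-Pareto tends to one if $\sum_{j=1}^nh_j^2>1$. The
power of AdaFilter-SeqSid tends to zero if $uh_u^2<1$, and that of Holm's
procedure tends to zero if $\sum_{j=u}^nh_j^2<1$.
\item Let $\max_{i,j}|Z^{(0)}_{ij}-\theta_{ij}|$ be bounded in probability. For
$i\geq2$, let $\theta_{ij}=\log m$ if $j<u$ and $\theta_{ij}=0$ otherwise. Let
$\theta_{1j}=\mu_m$ for all $j$, where $\mu_m\to\infty$ and
$\mu_m=o(\sqrt{\log m})$. The power of AdaFilter-Pareto tends to one, and the
power of the other two procedures tends to zero.
\end{enumerate}
\end{corollary}

In (i), $\sum_jh_j^2>1$ is the condition under which an ordinary chi-squared
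meta-analysis with a Bonferroni correction finds the feature. To first order,
certifying replication then costs nothing extra. Since squared effects scale
with sample size, equal effects give a saving of a factor $n/u$ over
AdaFilter-SeqSid, and the saving is unbounded as $h_u/h_1\to0$. The noise
condition in (ii) holds when a continuous Gaussian field on a compact set is
sampled more and more finely.

\section{Discussion}\label{sec:discussion}

Viewing the \Sidak\ corrections in AdaFilter as a resampling probability frees
adaptive filtering from a particular PC $p$-value and from independence between
features. In the Gaussian model it yields one procedure that approaches the
limit for all order-respecting procedures, subject to the margin and to
condition (b).

These results have limits. The new procedures do not contain the rejections of
AdaFilter-SeqSid for every data set, and they may lose to it at moderate $m$.
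The constants in the power bounds are large and have not been optimised, and we
report no simulations. Permutation resamples satisfy Assumption~\ref{as:exch}
under the stated invariance, but need not satisfy Assumption~\ref{as:order}, so
the power bounds are not claimed for them. AdaFilter-WY needs $LBm$ evaluations
of $f$ on decoys, and the search in AdaFilter-Pareto grows exponentially with
$n$. It remains open whether the margin must grow when $u=2$, and how the
construction should change when the studies share subjects.

\appendix
\section{Technical Lemmas}

For $J\in\cJ$, let $\cH_J:=\{i:H_{ij}\text{ is true for all }j\in J\}$. A PC
null is true exactly when at least $k$ of its base nulls are true, so
\begin{equation}\label{eq:cover}
  \cH_0=\bigcup_{J\in\cJ}\cH_J.
\end{equation}

\begin{lemma}[Exchangeability of decoys]\label{lem:exch}
Suppose that Assumption~\ref{as:exch} holds and $\cH_J\neq\varnothing$. For any
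function $g$, put $V_b:=\min_{i\in\cH_J}g(P_i^{J,b})$, $b=0,\dots,B$. For
$\ell\in[B]$, the probability that $V_0$ is strictly below the $\ell$th smallest
of $V_1,\dots,V_B$ is at most $\ell/(B+1)$.
\end{lemma}

\begin{proof}
The $V_b$ use only null entries from the studies in $J$. These entries are
exchangeable in $b$ within each study, and the studies are independent. Applying
one permutation of $b$ to all studies in $J$ therefore preserves the joint law,
and $V_0,\dots,V_B$ are exchangeable.

Call $b$ \emph{low} if $\#\{b':V_{b'}\leq V_b\}\leq\ell$. The event in the lemma
is that $0$ is low. Applying the definition to a low index with the largest
$V_b$ shows that at most $\ell$ indices are low. Exchangeability gives the
bound.
\end{proof}

\begin{lemma}[Comparison of decoys and data]\label{lem:compare}
Suppose that Assumptions~\ref{as:exch} and~\ref{as:order} hold. Let
$D\subseteq[0,1]^n$ be a Borel set such that $p'\leq p\in D$ implies $p'\in D$.
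For all $A\subseteq[m]$, $J\subseteq[n]$ and $b\in[B]$,
\[
  \Pr(P_i^{J,b}\in D\text{ for some }i\in A)\leq
  \Pr(P_i\in D\text{ for some }i\in A).
\]
\end{lemma}

\begin{proof}
Fix $j\in J$ and condition on all other studies, including their resamples. For
$i\in A$, the values of the $j$th coordinate that place $P_i^{J,b}$ in $D$ form
an interval $I_i$ of the form $[0,c)$ or $[0,c]$. Put $I_i=\varnothing$ for
$i\notin A$. Study $j$ is independent of the conditioning variables, so by
Assumption~\ref{as:order} the probability does not decrease when $j$ is removed
from $J$. Remove the elements of $J$ one at a time.
\end{proof}

We use two classical results. If $\varepsilon$ is a centred Gaussian vector and
$C$ is convex and symmetric about zero, then
$\Pr(\theta+\varepsilon\in C)\leq\Pr(\varepsilon\in C)$ for every $\theta$
\citep{And55}. If $\xi$ is a standard Gaussian vector and $g$ is
$\kappa$-Lipschitz, then
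\begin{equation}\label{eq:conc}
  \Pr\{g(\xi)-\mathrm Eg(\xi)\geq r\}\leq e^{-r^2/(2\kappa^2)},\qquad r>0
\end{equation}
\citep[Theorem~5.6]{BLM13}. We also use $2\Phi(-z)\leq e^{-z^2/2}$ for $z\geq0$.

\begin{lemma}[Properties of the Gaussian model]\label{lem:gauss}
The model \eqref{eq:gauss} satisfies Assumptions~\ref{as:exch}
and~\ref{as:order}. Write $Z^{(0)}_j=\theta_j+\Sigma_j^{1/2}\xi_j$, where
$\xi=(\xi_1,\dots,\xi_n)$ is standard Gaussian. For $x\in\cX$ and nonempty
$A\subseteq[m]$, $\max_{i\in A}T_x(Y_i)$ is a $1$-Lipschitz function of $\xi$.
\end{lemma}

\begin{proof}
The null subvectors of $Z_j^{(0)},\dots,Z_j^{(B)}$ are independent and
identically distributed, which gives Assumption~\ref{as:exch}. The resampled
$p$-values are uniform. The set
$\{z:2\Phi(-|z_i|)\notin I_i\text{ for all }i\}$ is a product of symmetric
intervals, so Anderson's inequality gives Assumption~\ref{as:order}. Each row of
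$\Sigma_j^{1/2}$ has unit norm, so each $Y_{ij}$ is $1$-Lipschitz in $\xi$.
Maxima and minima preserve this property.
\end{proof}

\section{Proof of Theorem~\ref{thm:indep}}

For each $i\in\cH_0$, choose $J(i)\in\cJ$ with $i\in\cH_{J(i)}$, and put
\[
  t_0:=\sup\Bigl\{t\in[0,1]:\prod_{i\in\cH_0}(1-\pi_{iJ(i)}(t))\geq1-\alpha\Bigr\}.
\]
Each $\pi_{iJ}$ is nondecreasing, left-continuous and zero at zero, so $t_0$
itself satisfies the constraint. While $\cR\cap\cH_0=\varnothing$, the threshold
of the procedure is at most $t_0$. A false rejection therefore requires
$S_i<t_0$ for some $i\in\cH_0$.

Condition on $(P_{ij}:i\in\cH_0,\ j\notin J(i))$, which determines $t_0$. The
events $\{S_i<t_0\}$, $i\in\cH_0$, are then independent. Since $f$ is
nondecreasing and the remaining $p$-values are superuniform, their probabilities
are at most $\pi_{iJ(i)}(t_0)$. With probability at least $1-\alpha$, none of
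them occurs. \qed

\section{Proof of Theorem~\ref{thm:wy}}

\begin{proof}[Proof of Theorem~\ref{thm:wy}(i)]
Consider the first iteration at which some $i\in\cH_0$ is rejected, and let
$\cR$ be the rejection set before it. By \eqref{eq:cover}, $i\in\cH_J$ for some
$J$, and $\cH_J\cap\cR=\varnothing$. Define $V_b$ as in Lemma~\ref{lem:exch}
with $g=f$. Then $V_0\leq S_i<\hat t_J(\cR)$, and $\hat t_J(\cR)$ is at most the
$\ell$th smallest of $V_1,\dots,V_B$. So the event in Lemma~\ref{lem:exch}
occurs for some $J\in\cJ$, which has probability at most
$L\ell/(B+1)\leq\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wy}(ii)]
Fix $J$ and $b\geq1$. Lemma~\ref{lem:compare} with $A=\cH_0$ and $D=\{f\leq t\}$
bounds by $G(t)$ the probability that $f(P_i^{J,b})\leq t$ for some $i\in\cH_0$.
For $i\notin\cH_0$, the decoy has independent coordinates, at least $k$ of which
are superuniform, so $\Pr(f(P_i^{J,b})\leq t)\leq t$. Hence
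\[
  \Pr\Bigl(\min_{i\in[m]}f(P_i^{J,b})\leq t\Bigr)\leq G(t)+st.
\]
If $\hat t_J(\varnothing)\leq t$, this event occurs for at least $\ell$ values
of $b$. Since $\lfloor y\rfloor\geq y/2$ for $y\geq1$, we have
$B/\ell\leq2L/\alpha$. Markov's inequality and a union bound over $J$ give
\[
  \Pr(\hat t(\varnothing)\leq t)\leq\frac{LB}{\ell}\{G(t)+st\}
  \leq\frac{2L^2}{\alpha}\{G(t)+st\}.
\]
When $\hat t(\varnothing)>t$, all features with $S_i\leq t$ are rejected in the
first iteration.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}

\begin{proof}[Proof of Theorem~\ref{thm:price}(i)]
Put $\eta:=1/\log(1/t)$. We construct one law $Q$ that agrees with the different
$Q_J$ on disjoint events. Under $Q$, the base null $H_{Kj}$ is true exactly when
$j\in K$, and the null $p$-values and the resamples are independent uniforms.
Call study $j$ \emph{triggered} if one of its null $p$-values is at most $\eta$.
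In a triggered study the non-null $p$-values are fresh independent uniforms, and
in any other study they are zero. Assumption~\ref{as:exch} holds and every PC
null is true, so $Q(\cR\neq\varnothing)\leq\alpha$.

Let $A_J$ be the event that $P_{Jj}\leq\eta$ for all $j\in J$, and that
$P_{Kj}>\eta$ for all $K\neq J$ and $j\in K$. These events are disjoint. On
$A_J$ the triggered studies are exactly those in $J$, so $Q$ and $Q_J$ have the
same restriction to $A_J$. Therefore
\begin{equation}\label{eq:disjoint}
  \sum_{J\in\cJ}Q_J(J\in\cR,\ A_J)\leq\alpha.
\end{equation}

Under $Q_J$, the variables $E_j:=-\log P_{Jj}$, $j\in J$, are independent
standard exponentials. The event $\{S_J\leq t\}$ has probability $t$, and equals
$\{\sum_{j\in J}E_j\geq y_t\}$ for some $y_t\geq\log(1/t)$. Put
$a:=\log(1/\eta)<y_t$. Given that the sum equals $y\geq y_t$, the probability
that $E_j<a$ is $1-(1-a/y)^{k-1}\leq ka/y_t$. The other $k(L-1)$ $p$-values in
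the definition of $A_J$ are uniform and independent of $S_J$. Hence
\[
  Q_J(A_J^c\mid S_J\leq t)\leq k^2a/y_t+kL\eta\leq\epsilon(t).
\]
Together with \eqref{eq:disjoint}, this gives
$\sum_JQ_J(J\in\cR,\ S_J\leq t)\leq\alpha+Lt\epsilon(t)$. Divide by $Lt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(ii)]
Choose $L'<L_1<L_2<L$, put $t:=\alpha/L_2$ and let $\alpha\to0$. Under $Q_J$,
any decoy of a feature $K\neq J$ has at least $k+1$ independent uniform
coordinates. If its Fisher PC $p$-value is at most $t$, then any $k$ of its
coordinates have product at most $t$. The product of $k+1$ uniform coordinates
is then at most $t^{1+1/k}$, an event of probability $o(t)$.

For $J'\in\cJ$, the conditional probability, given the observed $p$-values, that
$\min_Kf(P_K^{J',b})\leq t$ is thus at most $t+W_{J'}$. Here $t$ bounds the
contribution of feature $J$, while $W_{J'}\geq0$ has mean $o(t)$ and is
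independent of that feature. By Markov's inequality, all $L$ of these
conditional probabilities are at most $\alpha/L_1$ with probability $1-o(1)$,
also given $S_J\leq t$. On that event, the law of large numbers shows that the
modified threshold exceeds $t$ with probability tending to one as $B\to\infty$,
because $\ell/B\to\alpha/L'>\alpha/L_1$.

Taking $\alpha$ small and then $B$ large therefore makes the left-hand side in
part (i) arbitrarily close to one. The right-hand side tends to $L_2/L<1$, so
the modified procedure cannot control the FWER.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $x\in\cX$ and $J$ with $\cH_J\neq\varnothing$. Put
$V_b:=\max_{i\in\cH_J}T_x(Y_i^{J,b})$ for $b=0,\dots,B$, and let
$E_{x,J}$ be the event $V_0>\tau_{x,J}([m]\setminus\cH_J)$. We claim that
$\Pr(E_{x,J})\leq\alpha_x$.

If $\ell_x\geq1$, this follows from Lemma~\ref{lem:exch} applied to $-T_x$,
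written as a function of the $p$-values. If $\ell_x=0$, condition on the studies
outside $J$. Since $\theta_{ij}=0$ for $i\in\cH_J$ and $j\in J$, the variables
$V_0$ and $V_1$ are the same $1$-Lipschitz function of two independent standard
Gaussian vectors. Their difference is $\sqrt2$-Lipschitz and has mean zero, so
\eqref{eq:conc} gives
\[
  \Pr\bigl(V_0-V_1>2\sqrt{\log(1/\alpha_x)}\bigr)\leq\alpha_x.
\]

Now let $i\in\cH_J$ be rejected through $x$ at the first iteration with a false
rejection, and let $\cR$ be the rejection set before it. Then
$\cR\subseteq[m]\setminus\cH_J$, and so
\[
  V_0\geq T_x(Y_i)>\tau_{x,J}(\cR)\geq\tau_{x,J}([m]\setminus\cH_J).
\]
Thus $E_{x,J}$ occurs. By \eqref{eq:cover}, the FWER is at most
$L\sum_x\alpha_x\leq\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We first treat integer points. Let $x\in\cX$ satisfy (b), and put
\[
  \lambda_x:=\log\frac{4L}{\alpha\delta w_x},\qquad
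  M_x:=\max_{i\notin\cS}T_x(Y_i),
\]
with $M_x=-\infty$ if $\cS=[m]$. Condition (a) is the event $M_x<0$. We show
that
\begin{equation}\label{eq:key}
  \Pr\bigl(M_x<0,\ \tau_x(\varnothing)\geq(4+\sqrt2)\sqrt{\lambda_x}\bigr)
  \leq\delta w_x.
\end{equation}

If $\mathrm EM_x\geq\sqrt{2\lambda_x}$, then Lemma~\ref{lem:gauss} and
\eqref{eq:conc} give $\Pr(M_x<0)\leq e^{-\lambda_x}\leq\delta w_x$, and
\eqref{eq:key} follows.

Suppose instead that $\mathrm EM_x<\sqrt{2\lambda_x}$. Put
$r:=(2+\sqrt2)\sqrt{\lambda_x}$, and fix $J\in\cJ$ and $b\geq1$. The function
$T_x$ is nondecreasing in $y$, so Lemma~\ref{lem:compare} and \eqref{eq:conc}
give
\[
  \Pr\Bigl(\max_{i\notin\cS}T_x(Y_i^{J,b})\geq r\Bigr)\leq\Pr(M_x\geq r)
  \leq e^{-2\lambda_x}.
\]
For $i\in\cS$, the event $T_x(Y_i^{J,b})\geq r$ requires
$|Z^{(b)}_{ij}|\geq x_j+r$ for every $j\in J$ with $x_j>0$. By (b), there is at
least one such $j$, and $\sum_{j\in J}x_j^2>2\log|\cS|$. Independence of the
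studies bounds the probability of this event by
\[
  \exp\Bigl\{-\frac12\sum_{j\in J:\,x_j>0}(x_j+r)^2\Bigr\}
  \leq\frac{e^{-r^2/2}}{|\cS|}\leq\frac{e^{-2\lambda_x}}{|\cS|}.
\]
Consequently, $\Pr(M^{(b)}_{x,J}(\varnothing)\geq r)\leq2e^{-2\lambda_x}$.

If $\ell_x\geq1$, then $B/\ell_x\leq2/\alpha_x$, and Markov's inequality gives
$\Pr(\tau_{x,J}(\varnothing)\geq r)\leq4e^{-2\lambda_x}/\alpha_x$. If
$\ell_x=0$, then $\log(1/\alpha_x)\leq\lambda_x$ gives
$\Pr(\tau_{x,J}(\varnothing)\geq r+2\sqrt{\lambda_x})\leq2e^{-2\lambda_x}$. In
either case, a union bound over $J$ yields
\[
  \Pr\bigl(\tau_x(\varnothing)\geq(4+\sqrt2)\sqrt{\lambda_x}\bigr)
  \leq\frac{4Le^{-2\lambda_x}}{\alpha_x}=\frac{\alpha\delta^2w_x}{4}
  \leq\delta w_x.
\]
This proves \eqref{eq:key}. Summing over $x$, with probability at least
$1-\delta$ we have $\tau_x(\varnothing)<(4+\sqrt2)\sqrt{\lambda_x}$ for every
$x\in\cX$ that satisfies (a) and (b).

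On this event, let $i$ and a real vector $x$ satisfy (a)--(c). Round each
coordinate of $x$ up to an integer to obtain $\bar x$. Then $\bar x$ has the
same support as $x$, belongs to $\cX$, and satisfies (a) and (b). Put
$\lambda:=\Delta(x)^2/36$. Since $w_{\bar x}\geq(\|x\|_\infty+3)^{-2n}$, we have
$\lambda_{\bar x}\leq\lambda$. Also $\lambda\geq4\log3>4$, so
$(2-\sqrt2)\sqrt\lambda>1$. By (c),
\[
  T_{\bar x}(Y_i)\geq6\sqrt\lambda-1>(4+\sqrt2)\sqrt\lambda
  >\tau_{\bar x}(\varnothing).
\]
In particular $T_{\bar x}(Y_i)>0$, so $\bar x\leq Y_i$. Feature $i$ is therefore
rejected in the first iteration.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
If the procedure rejects a feature matched by $i'\in\cH_0$, it also rejects
$i'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $\theta^0_{ij}=\log m$ for $j<u$ and $\theta^0_{ij}=0$ otherwise. All PC
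nulls are true, so $\Pr_{\theta^0}(\cR\neq\varnothing)\leq\alpha$. Obtain
$\theta$ by setting $\theta_{iu}=1/m$ for every $i$. The squared Euclidean
distance between the two mean arrays is $1/m$, so the total variation distance
between the two laws tends to zero. Hence
$\Pr_\theta(\cR\neq\varnothing)\leq\alpha+o(1)$.

Under $\theta$ we have $\cS=[m]$, and (a) is vacuous. Let $x$ have its first $u$
coordinates equal to $y:=(1-\eta)\sqrt{2\log m}$ and the others zero. Then
$\rho(x)=y$ and $\Delta(x)=O(\sqrt{\log\log m})$. With probability tending to
one, $Y_{ij}\geq y+\Delta(x)$ for all $i$ and all $j<u$, and also
$\max_iY_{iu}\geq y+\Delta(x)$. Some feature then satisfies all three
conditions, so the conclusion requires $\cR\neq\varnothing$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $\theta^0_{i1}=mi$, $\theta^0_{i2}=m(m+1-i)$, $\theta^0_{ij}=m$ for
$3\leq j<u$, and $\theta^0_{ij}=0$ for $j\geq u$. All PC nulls are true. Obtain
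$\theta^{l}$, $l\in[m]$, by changing entry $(l,u)$ to $\mu:=\sqrt{0.9\log m}$.
The chi-squared divergence of the uniform mixture of these $m$ laws from the law
under $\theta^0$ is $(e^{\mu^2}-1)/m\to0$. Hence, for some $l$ depending on $m$,
$\Pr_{\theta^l}(\cR\neq\varnothing)\leq\alpha+o(1)$.

Under $\theta^l$ we have $\cS=\{l\}$. Put $x_j:=\theta^0_{lj}-m/2$ for $j<u$,
$x_u:=1$ and $x_j:=0$ for $j>u$. Then $\rho(x)>0$, which is (b). With
probability tending to one, every observed statistic is within $m/4$ of its
mean. In that case $Y_{i1}<x_1$ for $i<l$ and $Y_{i2}<x_2$ for $i>l$, which
gives (a), and $Y_{lj}\geq x_j+m/4$ for $j<u$. Since $\|x\|_\infty\leq m^2$, the
new margin is at most $\sqrt{0.5\log m}$. Finally,
$Y_{lu}\geq1+\sqrt{0.5\log m}$ with probability tending to one. So feature $l$
satisfies all three conditions with probability tending to one, and the
conclusion again requires $\cR\neq\varnothing$.
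\end{proof}

\section{Proof of Corollary~\ref{cor:compare}}

\begin{proof}[Proof of Corollary~\ref{cor:compare}(i)]
For AdaFilter-Pareto, choose $\gamma\in(0,1)$ with $\gamma^2\sum_jh_j^2>1$.
Apply Theorem~\ref{thm:main}(ii) with $\cS=\{1\}$ and
$x_j=\gamma h_j\sqrt{2\log m}$. Condition (a) fails with probability at most
$m\exp(-\sum_jx_j^2/2)\to0$. Condition (b) holds because $h_u>0$. Condition (c)
holds with probability tending to one because $\Delta(x)=O(\sqrt{\log\log m})$.
Since $\delta$ is arbitrary, the power tends to one.

For AdaFilter-SeqSid, choose $\beta$ with $h_u^2<\beta<1/u$, and put
$c:=m^{-\beta}$ and $t:=1-(1-c)^k$. With probability tending to one,
$P_{1j}>c$ for all $j\geq u$, and so $\tilde S_1>t$. Let $N$ count the features
$i\geq2$ with $P_{ij}<c$ for $j<u$ and $P_{ij}>\alpha$ for $j\geq u$. These
features have $\tilde F_i<t$, and they are never rejected because
$\tilde S_i>\alpha$. The count $N$ is binomial with mean
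$(m-1)c^{u-1}(1-\alpha)^k$, so $Nc\to\infty$ in probability. With probability
tending to one, \eqref{eq:sidak} therefore fails at $t$ and above in every
iteration, and feature~1 is not rejected.

Holm's procedure never rejects a feature with $S_i>\alpha$. With probability
tending to one there are at least $(1-\alpha)m/2$ such features, and then all
its thresholds are at most $C/m$, where $C:=2\alpha/(1-\alpha)$. Now
$S_1\geq f(0,\dots,0,P_{1u},\dots,P_{1n})$, and the right-hand side is a valid
$p$-value for $\theta_{1u}=\dots=\theta_{1n}=0$. By the Neyman--Pearson lemma,
\[
  \Pr(S_1\leq C/m)\leq
  \Phi\Bigl(\Bigl\{2\log m\sum_{j\geq u}h_j^2\Bigr\}^{1/2}
  -\Phi^{-1}(1-C/m)\Bigr)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}(ii)]
Given $\delta$, choose $y>0$ such that, for all $m$, every observed statistic is
within a distance less than $y$ of its mean with probability at least
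$1-\delta$. On that event, $\cS=\{1\}$ and $x=(y,\dots,y)$ satisfy (a)--(c) for
feature~1 when $m$ is large. The power of AdaFilter-Pareto is then at least
$1-2\delta$.

With probability tending to one, $P_{ij}\geq p:=2\Phi(-2\mu_m)=m^{-o(1)}$ for
all $i$ and all $j\geq u$. Validity and monotonicity of a PC combining function
give $f(0,\dots,0,p,\dots,p)\geq p^k$, where $p$ appears $k$ times. Hence all PC
$p$-values, including the $\tilde S_i$, are at least $m^{-o(1)}$. Holm's first
threshold is $\alpha/m$. With probability tending to one, $\tilde F_i<1/m$ for
all $i\geq2$, so by \eqref{eq:sidak} the first threshold of AdaFilter-SeqSid is
also $O(1/m)$. Both procedures then stop without a rejection.
\end{proof}

\end{document}
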